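# A Short Proof of the $(\frac{e}{e-1}+\epsilon)$-Approximation for Generalized Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Katzir proved that the Generalized Maximum Coverage Problem (GMC) has a polynomial-time $(\frac{e}{e-1}+\epsilon)$-approximation for every fixed $\epsilon>0$. We give a short, self-contained proof of this theorem. The algorithm is deterministic and needs only sorting and partial enumeration. With $n$ bins, $m$ elements and any integer $K\ge 2$, it achieves the ratio $\frac{e}{e-1}\cdot\frac{K}{K-1}$ using at most $(nm)^K$ runs of a greedy procedure.

**Keywords:** maximum coverage, greedy algorithms, partial enumeration

## 1 Introduction

The *Generalized Maximum Coverage Problem* (GMC), introduced by Cohen and Katzir [3], is defined as follows.

**Instance:** A set $\mathbb B$ of $n$ bins, a set $\mathbb E$ of $m$ elements, and a budget $L\ge0$. Using bin $b$ incurs a weight $W(b)\ge0$. Assigning element $u$ to bin $b$ incurs a weight $W(b,u)\ge0$ and earns a profit $P(b,u)\ge0$. All numbers are rational.

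**Objective:** Find a *selection*, namely a set of bins and an assignment of some elements to one chosen bin each, of maximum total profit. The total weight of the chosen bins and assignments must be at most $L$.

An assignment can be forbidden by giving it a weight above $L$. Thus GMC contains the Maximum Coverage Problem (MC) and the Budgeted Maximum Coverage Problem (BMC). When the bins have weight zero, it becomes the Multiple Choice Knapsack Problem (MCKP), which has an FPTAS [8]. Unless P = NP, no polynomial-time algorithm approximates MC within a constant smaller than $\frac{e}{e-1}$ [4]. Khuller, Moss and Naor [9] attained this ratio for BMC by combining a greedy procedure with partial enumeration. Sviridenko [11] extended their method to monotone submodular profits under a knapsack constraint; see [5, 10] for refinements.

GMC arises in OFDMA scheduling, where elements are packets and bins are transmission profiles with a fixed overhead. The main theorem of [3] is a polynomial-time $(\frac{e}{e-1}+\epsilon)$-approximation for every fixed $\epsilon>0$. We know of no simpler earlier proof that covers the general problem. A greedy argument for unit profits appears in [13, Appendix G.8]. Weaker ratios are obtained in [1] for a variant whose profit is a submodular function of the selected elements.

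In this paper we prove the main theorem of [3] with three short lemmas and no outside result. Figure 1 compares the two proofs.

| | Cohen and Katzir [3] | This paper |
|---|---|---|
| Greedy step | NP-hard; solved by an FPTAS, with ratio $\alpha>1$ | solved exactly by sorting |
| Reassigned elements | weight is refunded, so residual weights may be negative | no refund |
| Guess | $K$ most profitable bins and $K$ most profitable elements | $K$ assignments of maximum joint weight |
| Optimum with few bins | FPTAS for MCKP | no separate treatment |
| Ratio | $(1-e^{-1/\alpha})^{-1}\frac{K}{K-1}$ | $(1-e^{-1})^{-1}\frac{K}{K-1}$ |
| Greedy runs | $O((nm)^{2K})$ | at most $(nm)^K$ |

Figure 1: The two proofs of the $(\frac{e}{e-1}+\epsilon)$-approximation.

The proof has two ideas. First, the greedy step ignores the budget, and only the last step is cut short to fit. This wastes at most the weight of one assignment together with its bin. Second, we guess by weight instead of by profit. An exchange argument then shows that giving up a $\frac1K$ fraction of the optimum frees enough budget to pay for this waste.

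Several ingredients are borrowed. The plan of enumeration followed by a greedy procedure is that of [9, 3]. Choosing a cheapest "star", that is, a bin with some elements, is Hochbaum's application [7] of greedy set cover [2] to facility location, and finding such a star by sorting is standard. The logarithmic estimate in Lemma 2 is the usual greedy analysis [12, 9]. Comparing the greedy solution with an optimum from which a blocking part has been removed is done in [3, 5]. Guessing large items and leaving room in the budget are familiar devices in approximation schemes; see, for example, [6]. Our contribution is the way these are combined for GMC, in particular the exchange argument of Lemma 3.

Section 2 presents and analyzes the greedy procedure, and Section 3 bounds its running time. Section 4 adds the enumeration and proves the theorem. Section 5 concludes with an extension.

## 2 A Greedy Procedure for GMC

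We work with arbitrary sets of bin-element pairs. An element may occur in several pairs. All of them are paid for, but only the best one earns a profit.

**Definition 1 (weight and profit of a set)** *For a pair $y=(b,u)\in\mathbb B\times\mathbb E$, write $w(y)=W(b,u)$. A set $X$ of pairs uses bin $b$ if it contains a pair with that bin. Define*

$$W(X)=\sum_{b\text{ used by }X}W(b)+\sum_{y\in X}w(y),\qquad P(X)=\sum_{u\in\mathbb E}\ \max_{b:\,(b,u)\in X}P(b,u),$$

*where an empty maximum is $0$. The set $X$ is feasible if $W(X)\le L$.* ■

The assignments of a feasible selection form a feasible set with the same profit. Conversely, keeping a most profitable pair for each element turns a feasible set into a feasible selection with the same profit. It therefore suffices to maximize $P$ over feasible sets.

We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. The marginal weight and profit are
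$$W(Y\mid X)=W(X\cup Y)-W(X),\qquad P(Y\mid X)=P(X\cup Y)-P(X),$$
and we omit the braces when $Y$ is a single pair. Two facts follow from Definition 1.

**(W)** $W(Y\mid X)$ is the total weight of the bins and pairs that appear in $Y$ but not in $X$. In particular, it is non-negative, and it cannot increase when $X$ grows or $Y$ shrinks.

**(P)** $P$ is nondecreasing, and $P(Y\mid X)\le\sum_{y\in Y}P(y\mid X)$, with equality if all pairs of $Y$ have the same bin.

To see (P), note that for each element the left side counts the largest improvement offered by $Y$, while the right side counts the sum of the improvements. Pairs with the same bin have distinct elements.

The procedure receives a feasible initial set $H$ and a set $A$ of *allowed* pairs.

**Definition 2 (bundle and price)** *A bundle for $X$ is a nonempty set $Y\subseteq A$ of pairs with a common bin, such that $P(y\mid X)>0$ for every $y\in Y$. Its price is $W(Y\mid X)/P(Y\mid X)$.* ■

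A bundle for $X$ is disjoint from $X$, and it need not fit in the budget.

***Greedy*$(H,A)$:**

1. $X\leftarrow H$.
2. While there is a bundle for $X$:

   (a) Find a bundle $Y$ of minimum price.

   (b) If $X\cup Y$ is feasible, set $X\leftarrow X\cup Y$. Otherwise, take an inclusion-maximal $Z\subseteq Y$ such that $X\cup Z$ is feasible, and return $X\cup Z$.
3. Return $X$.

Lemma 1 describes the cheapest bundles. Part (a) lets us cut such a bundle short, and part (b) lets us find one.

**Lemma 1** *Let $Y$ be a bundle for $X$ of minimum price $\mu$, and let $b$ be its bin. Let $Y^*$ consist of all allowed pairs $y$ of bin $b$ with $P(y\mid X)>0$ and $w(y)\le\mu P(y\mid X)$. Then (a) $Y\subseteq Y^*$, and (b) $Y^*$ is also a bundle of price $\mu$.*

**Proof:** Let $c=0$ if $X$ uses $b$, and $c=W(b)$ otherwise. Put $d(y)=w(y)-\mu P(y\mid X)$. By (W) and (P), every bundle $Z$ of bin $b$ satisfies
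$$c+\sum_{y\in Z}d(y)=W(Z\mid X)-\mu P(Z\mid X)\ge0,$$
with equality exactly when its price is $\mu$. Since $\sum_{y\in Y}d(y)=-c\le0$, the set $Y^*$ is nonempty, so it is a bundle. It collects exactly the non-positive terms, and therefore
$$0\le c+\sum_{y\in Y^*}d(y)\le c+\sum_{y\in Y}d(y)=0.$$
Both inequalities are thus equalities. The first gives (b). The second would be strict if $Y$ contained a positive term, which gives (a). ■

Lemma 2 shows that the procedure competes with any set of allowed pairs that contains $H$ and leaves room for one more pair.

**Lemma 2** *Let $H\subseteq S\subseteq A$ and $\delta\ge0$. Suppose that $W(y\mid H)\le\delta$ for every $y\in A$, and that $W(S)\le L-\delta$. Then Greedy$(H,A)$ returns a feasible set of profit at least $(1-\frac1e)P(S)$.*

**Proof:** Feasibility is maintained by step 2(b). Let $X_0=H$, let iteration $i$ turn $X_i$ into $X_{i+1}$, and let $X_t$ be the output. Denote by $\mu_i$ the price of the bundle chosen in iteration $i$, and put
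$$D_i=P(S)-P(X_i),\qquad \ell=W(S\mid H)=W(S)-W(H).$$
The sequence $D_i$ is nonincreasing. We may assume that $D_t>0$, since otherwise we are done. By (P), some $y\in S$ then has $P(y\mid X_t)>0$, so $\{y\}$ is a bundle for $X_t$. Hence the procedure returned in step 2(b).

We first bound the prices. Fix $i<t$, and group the pairs $y\in S$ with $P(y\mid X_i)>0$ by bin. This gives bundles $Z_1,Z_2,\ldots$ with distinct bins, each of price at least $\mu_i$. By (P) and (W),
$$\mu_iD_i\le\mu_iP(S\mid X_i)\le\sum_j\mu_iP(Z_j\mid X_i)\le\sum_jW(Z_j\mid X_i)\le W(S\mid H)=\ell.\tag{1}$$

Next we bound the weight spent. Each iteration $i<t-1$ adds a whole bundle, so it adds weight $\mu_i(D_i-D_{i+1})$. The last iteration adds a proper subset $Z$ of a bundle $Y$. Choose $y\in Y\setminus Z$. By the maximality of $Z$, we have $W(X_t+y)>L$. The pairs of $Z$ have the same bin as $y$, so
$$W(X_t+y)-W(X_{t-1})=W(y\mid X_{t-1})+\sum_{z\in Z}w(z)\le\delta+\mu_{t-1}(D_{t-1}-D_t).$$
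Here the first term is bounded using (W), and the sum using Lemma 1(a) and (P). Adding up all the iterations gives
$$L<W(H)+\delta+\sum_{i<t}\mu_i(D_i-D_{i+1}).\tag{2}$$

Finally, we combine $W(S)\le L-\delta$, (2), (1), and the inequality $1-r\le\ln\frac1r$ for $r>0$:
$$\ell\le L-\delta-W(H)<\sum_{i<t}\mu_i(D_i-D_{i+1})\le\ell\sum_{i<t}\Big(1-\frac{D_{i+1}}{D_i}\Big)\le\ell\ln\frac{D_0}{D_t}.$$
Since $\ell\ge0$ and one inequality is strict, we get $\ell>0$ and $\ln(D_0/D_t)>1$. Thus $D_t<D_0/e\le P(S)/e$. ■

## 3 Run-Time Analysis

To perform step 2(a), compute $P(y\mid X)$ for all pairs. In each bin, sort the allowed pairs with $P(y\mid X)>0$ in nondecreasing order of $w(y)/P(y\mid X)$. By Lemma 1(b), a nonempty prefix of one of these lists is a bundle of minimum price. Running sums give the prices of all prefixes, so the step takes $O(nm\log m)$ operations.

Step 2(b) scans $Y$ once and adds each pair that fits. Every iteration that does not return adds a new pair, so there are $O(nm)$ iterations. One run of *Greedy* therefore takes $O((nm)^2\log m)$ arithmetic operations and comparisons. The numbers involved are sums and differences of input numbers, or quotients of two such values, so their length is polynomial.

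## 4 Obtaining the Performance Guarantee

It remains to supply the sets $H$ and $A$ required by Lemma 2. Algorithm 1 does so by enumeration, for an integer parameter $K\ge2$.

**Algorithm 1**

1. *Start a list with all feasible sets of fewer than $K$ pairs.*
2. *For every feasible set $T$ of $K$ pairs and every $x\in T$, put*
$$H=T-x,\qquad A=\{y\in\mathbb B\times\mathbb E:\ W(y\mid H)\le W(x\mid H)\},$$
*and add the output of Greedy$(H,A)$ to the list.*
3. *Convert the most profitable set on the list into a selection, and return it.*

Lemma 3 shows that one of these guesses is good.

**Lemma 3** *Let $O$ be a feasible set of at least $K$ pairs, no two of which share an element. Let $T$ be a $K$-subset of $O$ that maximizes $W(T)$. Then there are a pair $x\in T$ and a set $S$ with $T-x\subseteq S\subseteq O$ such that, for $H=T-x$ and $\delta=W(x\mid H)$:*

*(a) $W(y\mid H)\le\delta$ for every $y\in O$;*

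*(b) $W(S)\le L-\delta$;*

*(c) $P(S)\ge(1-\frac1K)P(O)$.*

**Proof:** For each $x\in T$, define $R_x\subseteq O$ as follows. If another pair of $T$ has the same bin as $x$, let $R_x=\{x\}$. Otherwise, let $R_x$ consist of all pairs of $O$ in the bin of $x$. These $K$ sets are disjoint, because two of them in the same bin are distinct singletons. Profit is additive on $O$, so some $x\in T$ has $P(R_x)\le P(O)/K$. Fix this $x$ and put $S=O\setminus R_x$. Then (c) holds, and $H\subseteq S$ because $R_x\cap T=\{x\}$.

Part (a) is trivial for $y\in H$. For $y\in O\setminus H$, the set $H+y$ is a $K$-subset of $O$. Hence $W(H+y)\le W(T)=W(H+x)$, which is (a).

For (b), let $b$ be the bin of $x$. If $H$ uses $b$, then $\delta=w(x)$, and removing $R_x$ from $O$ saves $w(x)$. Otherwise $\delta=W(b)+w(x)$, and removing $R_x$ saves both the pair $x$ and the bin $b$. In either case $W(S)\le W(O)-\delta\le L-\delta$. ■

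**Theorem 1** *For every fixed integer $K\ge2$, Algorithm 1 is a deterministic $(\frac{e}{e-1}\cdot\frac{K}{K-1})$-approximation for GMC that uses $O((nm)^{K+2}\log m)$ arithmetic operations. Consequently, GMC has a polynomial-time $(\frac{e}{e-1}+\epsilon)$-approximation for every fixed $\epsilon>0$.*

**Proof:** Every set on the list is feasible. Let $O$ be the set of assignments of an optimal selection. If $|O|<K$, then $O$ is listed in step 1. Otherwise, take $T$, $x$, $S$ and $\delta$ from Lemma 3. Since $T\subseteq O$, the set $T$ is feasible, and step 2 examines $T$ and $x$. In that run, $H\subseteq S\subseteq O\subseteq A$ by Lemma 3(a). Moreover, every $y\in A$ has $W(y\mid H)\le\delta$ by the definition of $A$, and $W(S)\le L-\delta$ by Lemma 3(b). By Lemma 2 and Lemma 3(c), the run returns a set of profit at least
$$\Big(1-\frac1e\Big)P(S)\ge\Big(1-\frac1e\Big)\Big(1-\frac1K\Big)P(O).$$

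Step 1 examines $O((nm)^{K-1})$ sets, and step 2 calls *Greedy* at most $K\binom{nm}{K}\le(nm)^K$ times. The running time now follows from Section 3. Since $\frac{e}{e-1}<2$, the choice $K=1+\lceil2/\epsilon\rceil$ gives a ratio of at most $\frac{e}{e-1}+\epsilon$. ■

## 5 Conclusions and Extensions

We obtained the $(\frac{e}{e-1}+\epsilon)$-approximation for GMC from a sorting-based greedy procedure and one exchange argument. As in [3], the exponent of the running time grows with $1/\epsilon$. The separate, faster $(\frac{2e-1}{e-1}+\epsilon)$-approximation of [3] is not reproved here.

The proof also applies when an element can profit from several bins. Suppose that we maximize
$$P(X)=\sum_{u\in\mathbb E}\phi_u(\{b:(b,u)\in X\})$$
over feasible sets of pairs, where each $\phi_u$ is a nondecreasing submodular function with $\phi_u(\emptyset)=0$, given by a value oracle. Fact (P) still holds, and with it Lemmas 1 and 2. In Lemma 3 we let the pairs of $O$ share elements. Submodularity and the disjointness of the sets $R_x$ give
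$$\sum_{x\in T}\big(P(O)-P(O\setminus R_x)\big)\le P\Big(\bigcup_{x\in T}R_x\Big)\le P(O),$$
so some $x$ again satisfies (c). Algorithm 1, without its final conversion to a selection, therefore has the same approximation ratio for this extension.
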